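# The complexity of the *p*-Lagrangian relaxation for separable MIQCQP problems with scenario blocks of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The *p*-Lagrangian relaxation replaces the nonconvex scenario subproblems of a two-stage mixed-integer quadratically constrained quadratic program by mixed-integer linear programs of precision $2^p$. We ask whether this makes the bound easier to compute. The numbers of first-stage variables and of continuous variables per scenario are fixed, while $p$ and the numbers of scenarios and constraints are part of the input. With exact integrality, the relaxation can be harder than the problem it relaxes. The *p*-Lagrangian bound is NP-hard with one binary and two continuous variables, and with three continuous variables when all constraints are convex. We then allow the integer variables, including the indices of the discretisation cells, a tolerance $\delta$. The dual problem over a prescribed box of multipliers becomes solvable to accuracy $\varepsilon$ in time polynomial in the input size, $1/\delta$ and $\log(1/\varepsilon)$, whereas the undecomposed relaxation remains NP-hard for $\delta=1/100$. Under the same tolerance, the original two-stage problem is also solvable in such time, with all quadratic constraints satisfied exactly.

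**Keywords** Lagrangian decomposition · Multiparametric disaggregation · Two-stage stochastic programming · Integrality tolerance · Computational complexity

## 1 Introduction

Andrade et al. [1] study deterministic equivalent models (DEM) of two-stage mixed-integer quadratically constrained quadratic programming (MIQCQP) problems. These can be written as

$$
\begin{aligned}
\text{DEM}:\quad \bar f=\max\ & \sum_{s\in S} f^s(x,y^s)\\
\text{s.t.: }& g^{s,r}(x,y^s)\le 0, && \forall s\in S,\ \forall r\in R,\\
& y^s_i\in[Y_i^{L,s},Y_i^{U,s}], && \forall s\in S,\ \forall i\in VC,\\
& x_j\in\{X_j^L,\dots,X_j^U\}, && \forall j\in VI.
\end{aligned}
$$

Each $f^s$ and $g^{s,r}$ is an affine function of $x$ plus a possibly nonconvex quadratic function of $y^s$. The scenario probabilities are absorbed in $f^s$, and all data are rational and encoded in binary.

Dual decomposition [6] splits DEM by scenario, but its bound is valid only if nonconvex subproblems are solved globally. The remedy in [1] is to relax the products by the reformulated normalised multiparametric disaggregation technique (RNMDT) [2, 7] with precision $2^p$. This gives a mixed-integer linear problem, $\text{RNMDT}_p$, whose Lagrangian dual is the *p*-Lagrangian dual problem (*p*-LDP). The experiments in [1] favour the *p*-LDP over both $\text{RNMDT}_p$ and DEM.

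We ask which of these three problems is tractable when the scenarios are small and numerous. Table 1 gives the answer. In it, "polynomial" refers to the input size, $|p|$, $1/\delta$ and $\log(1/\varepsilon)$, where $\varepsilon$ is the additive error in the objective value.

**Table 1** Complexity for fixed $|VI|$ and $|VC|$, with $p$, $S$ and $R$ part of the input

| Problem | Exact integrality | Tolerance $\delta$ (Definition 1) |
|---|---|---|
| DEM | Polynomial with one integer variable (Theorem 9); NP-hard with two [15] | Polynomial (Theorem 9) |
| $\text{RNMDT}_p$ | NP-hard with one binary variable (Theorem 3) | NP-hard for $\delta=1/100$ (Theorem 4) |
| *p*-LDP | NP-hard with one binary variable (Theorem 3) | Polynomial over a given box of multipliers (Theorem 7) |

Thus, discretising the products can turn an easy problem into a hard one. A tolerance removes this hardness from the decomposed relaxation, but not from the undecomposed one. It also makes DEM tractable without any discretisation.

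Earlier analyses of these relaxations concern accuracy and size. Beach et al. [4] computed the errors of several variants, and Belyak and Oliveira [5] embedded the *p*-LDP in a branch-and-bound method. We know of no previous hardness result for RNMDT with a fixed number of original variables.

On the algorithmic side, the closest result is that of Del Pia [10], who solves two-stage problems with blocks of fixed dimension exactly in polynomial time. There the objective is any quadratic function, but the constraints must be linear. Theorem 9 admits arbitrarily many nonconvex quadratic constraints. By the theorem of Manders and Adleman [15], this is impossible with exact integrality unless P = NP. De Loera et al. [9] gave an approximation scheme for polynomial objectives over the mixed-integer points of a polytope, in fixed total dimension. Vigneron [18] optimised sums of algebraic functions of continuous variables in time polynomial in $1/\varepsilon$, rather than in $\log(1/\varepsilon)$. Dadush [8] studied approximate integer programming over convex bodies.

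Section 2 fixes notation and recalls the tools we use. Section 3 proves the hardness results. Section 4 develops a rounding algorithm for semialgebraic sets, which Sect. 5 applies to the *p*-LDP and to DEM. Conclusions follow in Sect. 6.

## 2 Background

Throughout, $\|\cdot\|$ is the maximum norm, and distances are measured in it. We assume $Y_i^{L,s}<Y_i^{U,s}$ and omit the index $s$ when only one scenario is involved.

RNMDT replaces each product $y_iy_j$, $i\le j$, by a variable $w_{ij}$, and expands $y_j$ into $|p|$ binary digits and a remainder. The products with digits are linearised exactly. Therefore, the digits can be merged into one integer *cell index* $k_j$. With $h_j=2^p(Y_j^U-Y_j^L)$, this gives

$$
y_j=Y_j^L+h_j(k_j+\theta_j),\qquad 0\le k_j\le 2^{-p}-1,\qquad 0\le\theta_j\le1. \tag{1}
$$

Let $e_{ij}=y_iy_j-w_{ij}$, $u_i=y_i-Y_i^L$ and $u_i'=Y_i^U-y_i$. In the notation of [1], we have $\theta_j=2^{-p}\Delta y_j$ and $e_{ij}=(Y^U_j-Y^L_j)(y_i\Delta y_j-\Delta w_{i,j})$. The McCormick constraints [1, (25)–(26)] then read

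$$
-h_j\min\{u_i(1-\theta_j),\,u_i'\theta_j\}\ \le\ e_{ij}\ \le\ h_j\min\{u_i\theta_j,\,u_i'(1-\theta_j)\}. \tag{2}
$$

Hence, $\text{RNMDT}_p$ is equivalent to DEM with the products replaced by the variables $w^s_{ij}$ and with (1)–(2) imposed in each scenario.

Let $\hat f^s$ be the linearised objective of scenario $s$, and let $G_p^s$ be its relaxed feasible set. For a reference scenario $s'$, the *p*-Lagrangian dual function is

$$
\hat\phi_p(\lambda)=\max\Big\{\sum_{s\in S}\hat f^s(x^s,y^s,w^s)+\sum_{s\ne s'}(\lambda^s)^\top(x^{s'}-x^s)\ :\ (x^s,k^s,y^s,w^s)\in G_p^s,\ \forall s\in S\Big\}. \tag{3}
$$

The *p*-LDP minimises $\hat\phi_p$. The Lagrangian dual function $\phi$ is defined in the same way, with exact products.

**Definition 1** Let $0\le\delta<1/2$. The version of a problem with *tolerance* $\delta$ is obtained by requiring only that each $x_j$, and each cell index $k_j$ if present, lie within $\delta$ of an integer. All bounds and all other constraints are kept. We write $\hat\phi_{p,\delta}$ and $\phi_\delta$ for the resulting dual functions.

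The tolerance applies to the cell indices, not to their individual digits. It lets each cell slide by a fraction $\delta$ of its width. The usual error bound $|e_{ij}|\le h_j(Y_i^U-Y_i^L)/4$ still follows from (2).

In what follows, polynomials are encoded densely and have rational coefficients. A real algebraic number is given by a polynomial and an isolating interval.

**Proposition 2** [3, Chapters 11, 13 and 14] *If the total number of variables is fixed, the following tasks take polynomial time.*

1. *Converting a first-order formula over the reals into an equivalent quantifier-free formula. If the input degrees are bounded by a constant, so are the output degrees.*
2. *Listing the realisable sign vectors of a finite family of polynomials.*
3. *Deciding whether a formula defines a nonempty set and, if so, computing an algebraic point of that set.*

### 2.1 Motivating example

Let $y\in[0,2^{20}]$ and $p=-20$, so that the cells have unit width. The convex constraint

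$$
(y-1000)^2+y\le 9
$$

is infeasible. Its relaxation is $(y-1000)^2+(y-e)\le9$, and (2) gives $y-e\ge y(1-\theta)$. Every point of the relaxation therefore has $y\ge997$ and $1-\theta<0.01$. Conversely, $y=\nu-0.001$ is feasible for each $\nu\in\{998,\dots,1002\}$, with $e=y\theta$. The relaxation has thus turned a convex constraint into an approximate integrality requirement. Section 3 exploits this effect.

## 3 Hardness of the relaxations

**Theorem 3** *Consider instances of DEM with one binary variable, one scenario and $\bar f=0$. It is NP-hard to decide whether the optimal value of $\text{RNMDT}_p$ is $0$ or $1$, with $p$ given in unary, in each of the following cases:*

*(i) there are two continuous variables and five constraints;*

*(ii) there are three continuous variables and seven constraints, all of them convex.*

*The same holds for $\hat\phi_p(0)$ and $\inf_\lambda\hat\phi_p(\lambda)$ with two identical scenarios.*

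**Proof** Given integers $0\le a<b$ and $c\ge2$, it is NP-complete to decide whether $\nu^2\equiv a \pmod b$ for some integer $1\le\nu<c$ [15]. For such a $\nu$, we have $\nu^2=a+bm$ with an integer $0\le m\le c^2$. Set

$$
\Gamma=c^2+1,\qquad B=40(b+c^2)\Gamma^2,\qquad H=2Bc.
$$

Let $N=2^{-p}$ be the least power of two with $N\ge4H^4$. All continuous variables range over $[0,N]$, so $h_j=1$. We abbreviate $\xi=By_1+y_2-Bc$ and $\omega=y_1/(2c)$.

Both cases use the constraints

$$
\tfrac12\le y_1\le c-1,\qquad \xi^2+(B^2+2B)y_1+y_2\le\Gamma^2,\qquad y_1^2+y_1-a-b\xi\le\tfrac14. \tag{4}
$$

In case (i), we add

$$
y_1^2+y_1-a-b\xi\ge-\tfrac14. \tag{5}
$$

In case (ii), we add instead the convex constraints

$$
y_3=c-y_1+\omega,\qquad 2c\big[(y_1+y_3-c)^2+y_1+c\omega\big]+a+b\xi\le\tfrac14. \tag{6}
$$

The system is infeasible, since $B^2/2>\Gamma^2$. We show that its relaxation is feasible if and only if the congruence is solvable.

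Let $\sigma_j=1-\theta_j$ and $d_{ij}=y_i-e_{ij}$. By (2), $d_{ij}\ge y_i\sigma_j\ge0$. The quadratic constraints in (4) relax to

$$
\xi^2+B^2d_{11}+2Bd_{12}+d_{22}\le\Gamma^2,\qquad y_1^2+d_{11}-a-b\xi\le\tfrac14, \tag{7}
$$

and (5) relaxes to $y_1^2+d_{11}-a-b\xi\ge-\frac14$.

Now consider (6), and suppose that $\sigma_1<1/2$. Since $y_1+\sigma_1$ is an integer and $0<\omega<1/2$, we have $\theta_3=\omega+\sigma_1$. By (2),

$$
2e_{13}+e_{33}\le(2y_1+y_3)\theta_3=(y_1+c+\omega)(\omega+\sigma_1).
$$

The bracket in (6) relaxes to $\omega^2+d_{11}-2e_{13}-e_{33}+c\omega$. The relaxed constraint therefore implies

$$
a+b\xi-y_1^2\le\tfrac14-2c\,d_{11}+2c(y_1+c+\omega)\sigma_1. \tag{8}
$$

It is equivalent to (8) when $e_{13}=y_1\theta_3$ and $e_{33}=y_3\theta_3$.

*Suppose that the relaxation is feasible.* Let $\mu=\Gamma^2/B$. From (7) and $y_1\ge1/2$, we obtain

$$
d_{11}\le\mu/B,\qquad \sigma_1\le2\mu/B<\tfrac12,\qquad \sigma_2\le\mu.
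$$

The numbers $\nu=y_1+\sigma_1$ and $m=B\nu+(y_2+\sigma_2)-Bc$ are integers. They satisfy $1\le\nu<c$, $|m-\xi|\le3\mu$ and $|\nu^2-y_1^2|\le4c\mu$. In both cases, $|y_1^2-a-b\xi|\le\frac14+8c^2\mu$; in case (ii) this uses (8) and $y_1+c+\omega\le2c$. Consequently,

$$
|\nu^2-a-bm|\le\tfrac14+(8c^2+4c+3b)\mu<1,
$$

and hence $\nu^2=a+bm$.

*Suppose that $\nu^2=a+bm$ with $1\le\nu<c$.* Let $\sigma=H/N\le1/(4H^3)$, and set

$$
y_1=\nu-\sigma,\qquad y_2=m+B(c-\nu)-\sigma.
$$

Then $\sigma_1=\sigma_2=\sigma$. In case (ii), define $y_3$ by (6). Take $e_{ij}=y_i\theta_j$ for all products. This satisfies (2) whenever $y_i\le N(1-\theta_j)$. That inequality holds for $j\le2$ because $y_i\le H$, and for $j=3$ because $y_1,y_3\le c$ and $\theta_3\le3/4$.

For $j\le2$, we now have $d_{ij}=y_i\sigma$. Also $\xi=m-(B+1)\sigma$, so $|\xi|\le c^2$. The first inequality in (7) holds because $c^4+(B+1)^2H\sigma\le\Gamma^2$. The remaining constraints hold because

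$$
|y_1^2-a-b\xi|+2c\,d_{11}\le\big(2c+b(B+1)+2c^2\big)\sigma\le H^3\sigma\le\tfrac14.
$$

Finally, introduce a binary variable $x$ and maximise it. Replace each constraint $g(y)\le0$ by $g(y)\le M(1-x)$, where $M$ bounds all these functions on the box. Then $\bar f=0$, and $\text{RNMDT}_p$ has value $1$ exactly when the congruence is solvable. With two identical scenarios of probability $1/2$, $\hat\phi_p(0)$ equals this value. By weak duality, so does $\inf_\lambda\hat\phi_p(\lambda)$. □

For this class of problems, both DEM and the exact subproblems can be solved in polynomial time, by enumerating $x$ and applying Proposition 2. The hardness is therefore created by the relaxation.

The reduction above distinguishes exponentially small distances. With many scenarios, the undecomposed relaxation is hard in a more robust sense. The next proof encodes a simultaneous Diophantine approximation problem, a source of hardness that goes back to Lagarias [13].

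**Theorem 4** *Let $|VI|=1$ and $|VC|=2$, with $p$ given in unary. It is NP-hard to distinguish instances for which $\text{RNMDT}_p$ is feasible from instances for which it is infeasible even with tolerance $\delta=1/100$.*

**Proof** We reduce from one-in-three satisfiability without negations [11, Problem LO4], on $n$ Boolean variables. Let $N=16^n=2^{-p}$ and $x\in\{0,\dots,N-1\}$.

Given $0<\alpha\le3/16$ and an interval $J=[\gamma-\rho,\gamma+\rho]\subset[0,1/2]$, form a scenario with $y_1\in[0,1]$, $y_2\in[0,N]$ and

$$
y_1=\tfrac12,\qquad y_2=\alpha x-\gamma+\tfrac12,\qquad y_1y_2-\tfrac12y_2\ge\tfrac12\big(\tfrac12-\rho\big).
$$

The last constraint relaxes to $-e_{12}\ge\frac12(\frac12-\rho)$. By (2), this can be satisfied exactly when $|\theta_2-\frac12|\le\rho$. Thus, with exact integrality, the relaxed scenario is feasible if and only if $\alpha x\in J+\mathbb Z$. With tolerance $\delta$, feasibility implies that the integer $z$ nearest to $x$ satisfies

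$$
\operatorname{dist}(\alpha z,J+\mathbb Z)\le(1+\alpha)\delta<\tfrac1{50}. \tag{9}
$$

We use two kinds of scenario:

- for each Boolean variable $i$, take $\alpha=16^{-i}$ and $J=[0,\frac1{15}]$;
- for each clause $\{i,j,l\}$, take $\alpha=16^{-i}+16^{-j}+16^{-l}$ and $J=[\frac1{16},\frac1{16}+\frac1{80}]$.

Write $z=\sum_{i=1}^n b_i16^{i-1}$ in base 16. If $b_1,\dots,b_{i-1}\in\{0,1\}$, then the fractional part of $z/16^i$ is $b_i/16+r_i$ with $0\le r_i\le1/240$. A satisfying assignment $b$ therefore makes all scenarios feasible at $x=z$.

Conversely, suppose that (9) holds in all scenarios. If $b_i$ were the first digit larger than 1, then $z/16^i$ would be at distance at least $7/120$ from $[0,\frac1{15}]+\mathbb Z$. Hence all digits are binary. A clause with $b_i+b_j+b_l\ne1$ would give a distance of at least $1/16-1/80=1/20$ in (9). So $b$ is a satisfying assignment. □

## 4 A rounding algorithm for semialgebraic sets

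Our positive results rest on the following proposition. Its proof combines two earlier ideas. One is branching on few lattice hyperplanes, as in Lenstra's algorithm [14]. The other is passing to a quotient along directions in which a set is almost straight, which underlies the description of definable sets in tori by Peterzil and Starchenko [16]. We need a quantitative version that is uniform in the size of the set.

**Proposition 5** *Fix $n$. Let $A\subset\mathbb R^n$ be a bounded set given by a quantifier-free formula, and let $0<\delta<1/2$ be rational. In time polynomial in the input size and $1/\delta$, one can either certify that $A\cap\mathbb Z^n=\emptyset$, or find $x\in A$ and $z\in\mathbb Z^n$ with $\|x-z\|\le\delta$. For $n=1$, one can take $\delta=0$ and run in time polynomial in the input size.*

**Proof** For $n=1$, isolate the real roots of the defining polynomials and inspect the resulting points and intervals. For $n\ge2$, it suffices to treat compact sets and to find $z\in\mathbb Z^n$ with $\operatorname{dist}(z,A)\le\delta$. Indeed, this can be applied to the closure of $A$ with tolerance $\delta/2$, and Proposition 2 then supplies $x$.

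Let $\Omega=\lceil3/\delta\rceil$, $\eta=1/\Omega$ and $T=\Omega^{n-1}$. Let $\mathcal V$ be the set of primitive vectors $v\in\mathbb Z^n$ with $\|v\|\le T$. Every $u\in\mathbb R^n$ with $\|u\|=1$ satisfies

$$
\big\|\,\|v\|u-v\,\big\|\le\eta\quad\text{for some }v\in\mathcal V. \tag{10}
$$

To see this, apply Dirichlet's theorem to the coordinates of $u$ other than one of modulus 1. This gives an integer $1\le t\le T$ and $v\in\mathbb Z^n$ with $\|tu-v\|\le\eta$ and $\|v\|=t$. Then divide $v$ by the greatest common divisor of its entries.

Define the compact sets

$$
A_v=\{x\in A:\operatorname{dist}(x+\tau v,A)\le2\eta,\ \forall\tau\in[0,1]\},\qquad E=\operatorname{cl}\Big(A\setminus\bigcup_{v\in\mathcal V}A_v\Big).
$$

Let $E_1$ be the projection of $E$ onto the first coordinate. By Proposition 2, all these sets can be described in polynomial time.

For each $v\in\mathcal V$, choose a unimodular matrix $(W_v\ v)$, and let $\Pi_v$ consist of the first $n-1$ rows of its inverse. The extended Euclidean algorithm produces this matrix as a product of $n-1$ matrices with entries of modulus at most $T$. The operator norm $\|W_v\|$ is therefore polynomial in $T$. The procedure is stated in Algorithm 1.

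> **Algorithm 1** Round$(A,\delta)$, for a compact set $A\subset\mathbb R^n$
>
> **Step 0.** If $n=1$, solve the problem exactly and stop.
>
> **Step 1.** Compute the sets $A_v$, $v\in\mathcal V$, and $E_1$.
>
> **Step 2.** For each $t\in E_1\cap\mathbb Z$, call Round$(\{x':(t,x')\in A\},\delta)$. If it returns $z'$, return $(t,z')$.
>
> **Step 3.** For each $v\in\mathcal V$, call Round$(\Pi_vA_v,\eta/\|W_v\|)$. If it returns $z'$, find $x\in A_v$ with $\|\Pi_vx-z'\|\le\eta/\|W_v\|$, write $x=W_v\Pi_vx+\mu v$, and return $W_vz'+\lceil\mu\rceil v$.
>
> **Step 4.** Report that $A\cap\mathbb Z^n=\emptyset$.

*Correctness.* We argue by induction on $n$. A point returned in Step 2 is within $\delta$ of $A$. A point returned in Step 3 is within $\eta$ of $x+\tau v$, where $\tau=\lceil\mu\rceil-\mu\in[0,1)$. Since $x\in A_v$, it is within $3\eta\le\delta$ of $A$.

An integer point of $A$ lies in $E$ or in some $A_v$. It then gives an integer point in one of the sets examined in Step 2 or Step 3. Hence Step 4 is reached only when $A$ has no integer point.

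*Running time.* The main point is that $E_1$ contains only polynomially many integers. For $t\in E_1$, let $\gamma(t)$ be the lexicographically smallest point of $E$ with first coordinate $t$. This function is semialgebraic, so it is continuously differentiable near all but finitely many points of $E_1$.

Consider $E_1$, this finite exceptional set, and, for each $v\in\mathcal V$, the set of $t$ at which the inequality in (10) holds with $u=\gamma'(t)/\|\gamma'(t)\|$. Note that $\|\gamma'(t)\|\ge1$. Each of these sets is defined by a formula of polynomial size in a fixed number of variables. By Proposition 2, $E_1$ is therefore a union of polynomially many points and open intervals such that, on each interval, $\gamma$ is continuously differentiable and a single $v$ satisfies (10) throughout.

Suppose that one of these intervals is longer than $T$. Then $\gamma$ traces, within that interval, an arc of length $\|v\|\le T$ starting at some point $x\in E$. Parametrise it by arc length in the maximum norm. Integrating (10) shows that the point at arc length $\tau\|v\|$ is within $\eta$ of $x+\tau v$. As the arc lies in $A$,

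$$
\operatorname{dist}(x+\tau v,A)\le\eta,\qquad\forall\tau\in[0,1].
$$

Every point of $A$ within $\eta$ of $x$ then belongs to $A_v$, which contradicts $x\in E$.

Thus every interval has length at most $T$. The integers in $E_1$ are polynomially many, have polynomial size, and can be listed by root isolation. Each call therefore makes polynomially many recursive calls, whose input sizes and reciprocal tolerances are polynomially bounded. The recursion has depth at most $n$. □

**Corollary 6** *Fix $n$ and $m$. Let $Z$ be a bounded set of points $(x,y,t)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$ given by a quantifier-free formula, together with a bound $|t|\le M$. In time polynomial in the input size, $1/\delta$ and $\log(1/\varepsilon)$, one can do one of the following:*

1. *certify that $Z$ has no point with $x\in\mathbb Z^n$;*
2. *find $(x,y,t)\in Z$ with $\operatorname{dist}(x,\mathbb Z^n)\le\delta$, and a rational $U\le t+\varepsilon$ that bounds the last coordinate from above at every point of $Z$ with integer $x$.*

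*For $n=1$, one can take $\delta=0$ and omit $1/\delta$ from the running time.*

**Proof** Apply Proposition 5 to $A(\tau)=\{x:\exists(y,t),\ (x,y,t)\in Z,\ t\ge\tau\}$. If the call for $\tau=-M$ finds no point, the first outcome holds. Otherwise, bisect $[-M,M+1]$. Keep a lower end at which a point was found and an upper end at which integer points were excluded. Stop when the ends differ by at most $\varepsilon$, and let $U$ be the upper end. Proposition 2 completes the point found at the lower end to a point of $Z$. □

## 5 Polynomial-time algorithms for the two-stage problem

### 5.1 The *p*-Lagrangian dual problem

**Theorem 7** *Fix $|VI|$ and $|VC|$. Let an instance of DEM, a precision $p$, and rationals $\Lambda\ge1$, $0<\delta<1/2$ and $0<\varepsilon<1$ be given. In time polynomial in the input size, $|p|$, $1/\delta$ and $\log(1/\varepsilon)$, one can either certify that $\hat\phi_p\equiv-\infty$, or find rational $\lambda$ and $U$ with $\|\lambda\|\le\Lambda$ and*

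$$
\bar f\ \le\ \hat\phi_p(\lambda)\ \le\ U\ \le\ \min_{\|\lambda'\|\le\Lambda}\hat\phi_{p,\delta}(\lambda')+\varepsilon.
$$

*The same holds with $\phi$ and $\phi_\delta$ in place of $\hat\phi_p$ and $\hat\phi_{p,\delta}$.*

**Proof** The first inequality is weak duality. Let $\varepsilon'=\varepsilon/4$, and let $\phi^*$ be the minimum on the right-hand side.

By (1)–(2), each scenario subproblem in (3) is a bounded semialgebraic problem in a fixed number of variables, with integer part $(x^s,k^s)$. Given a rational $\lambda$ in the box, apply Corollary 6 to every subproblem, with $t$ equal to its objective and with accuracy $\varepsilon'/|S|$. If some subproblem is certified infeasible, then $\hat\phi_p\equiv-\infty$ and we stop.

Otherwise, substitute the points found into the Lagrangian in (3). This gives an affine function of the multipliers that lies below $\hat\phi_{p,\delta}$ everywhere and is at least $\hat\phi_p(\lambda)-\varepsilon'$ at $\lambda$. Round its coefficients scenario by scenario and lower its constant term. We obtain a rational affine function $\psi$ with

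$$
\psi\le\hat\phi_{p,\delta}\ \text{ on the box},\qquad \hat\phi_p(\lambda)\le\psi(\lambda)+2\varepsilon'. \tag{11}
$$

For a target $\tau$, run the central-cut ellipsoid method [12, Theorem 3.2.1] on the convex set

$$
K_\tau=\{\lambda':\|\lambda'\|\le\Lambda,\ \hat\phi_{p,\delta}(\lambda')\le\tau\}.
$$

A query outside the box is cut off by a facet of the box. At a query $\lambda$ in the box, we stop with success if $\psi(\lambda)\le\tau$. Otherwise, by (11), $\psi$ separates $\lambda$ from $K_\tau$, or shows that $K_\tau$ is empty.

The function $\hat\phi_{p,\delta}$ has a Lipschitz constant $C\ge1$ of polynomial encoding length. If $\tau\ge\phi^*+\varepsilon'$, then $K_\tau$ contains a cube of side $\varepsilon'/C$, so the method succeeds in polynomial time. Failure within that time therefore implies $\tau<\phi^*+\varepsilon'$.

The Lagrangian is bounded on the box by a number of polynomial encoding length. Bisection thus gives a successful target $\tau^+$ and a target $\tau^-<\phi^*+\varepsilon'$ with $\tau^+-\tau^-\le\varepsilon'$. Return the successful query $\lambda$ and $U=\tau^++2\varepsilon'$. By (11), $\hat\phi_p(\lambda)\le U\le\phi^*+\varepsilon$. The proof for $\phi$ is identical. □

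The proof also allows a different precision for each variable and scenario, as in the dynamic-precision method of [1].

### 5.2 The deterministic equivalent model

Corollary 6 does not apply directly to DEM, whose dimension grows with $|S|$. Eliminating the second stage leaves a sum of $|S|$ algebraic functions, whose algebraic degree can be exponential in $|S|$. We therefore approximate each summand by rational functions. As in Renegar [17], Newton's method reaches $q$ correct bits in $O(\log q)$ steps. We carry out those steps symbolically.

**Lemma 8** *Fix $d$. Given an integer $q\ge1$, one can compute, in time polynomial in $q$, a list $\mathcal R_{d,q}$ of quotients of polynomials in $c=(c_0,\dots,c_d)$ with the following property. For every real $c\ne0$ and every root $\zeta\in[-1,1]$ of $P(t)=\sum_ic_it^i$, some member of the list has a nonzero denominator at $c$ and a value within $2^{-q}$ of $\zeta$.*

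**Proof** For $d=0$, the empty list suffices. Let $d\ge1$. By the equivalence of norms, there is an integer $K\ge1$ such that every polynomial $F$ of degree less than $d$ satisfies

$$
\max_{[-1,1]}|F'|\le K\max_{[0,1]}|F|.
$$

Let $q'=q+\lceil\log_2(8K)\rceil$. The *anchors* are the constants $\pm1$ and the members of $\mathcal R_{d-1,q'}$ applied to the coefficients of $P'$ and of $P''$. The list $\mathcal R_{d,q}$ consists of the anchors and of the results of $\lceil\log_2q\rceil$ Newton steps for $P$, started from

$$
t_0=\tilde\xi+\frac{j\,2^{-i}}{4K},\qquad \tilde\xi\text{ an anchor},\quad i\in\{0,\dots,q\},\quad j\in\{-4K,\dots,4K\}.
$$

A Newton step, written over a common denominator, multiplies degrees and coefficient lengths by at most a constant. By induction on $d$, the list has polynomial size and is computed in polynomial time.

Now fix $c$ and $\zeta$, and note that $P'\not\equiv0$. Consider the points $\pm1$, the roots of $P'$ in $[-1,1]$ and, if $P''\not\equiv0$, the roots of $P''$ in $[-1,1]$. Let $\xi$ be one of these points nearest to $\zeta$, and put $r=|\xi-\zeta|\le1$. Some anchor $\tilde\xi$ is within $2^{-q}/(8K)$ of $\xi$. If $r\le2^{-q-1}$, this anchor is within $2^{-q}$ of $\zeta$.

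Suppose that $r>2^{-q-1}$. On $(\zeta-r,\zeta+r)$, the polynomial $P'$ is monotone and has no zero. Hence $|P'|\le|P'(\zeta)|$ on one half of this interval. By the choice of $K$, we have $|P''|\le K|P'(\zeta)|/r$ on the whole interval.

For $|t-\zeta|\le r/(2K)$, it follows that $|P'(t)|\ge|P'(\zeta)|/2$. By Taylor's theorem, the Newton iterate $t^+$ satisfies

$$
\frac{K|t^+-\zeta|}{r}\le\Big(\frac{K|t-\zeta|}{r}\Big)^2.
$$

From any such starting point, $\lceil\log_2q\rceil$ steps are therefore well defined and leave an error of at most $2^{-q}$.

It remains to find such a starting point. Choose $i$ with $2^{-i-1}<r\le2^{-i}$. Then choose $j$ so that $\xi+j2^{-i}/(4K)$ is within $2^{-i}/(8K)<r/(4K)$ of $\zeta$. Since $|\tilde\xi-\xi|<r/(4K)$, the corresponding $t_0$ is within $r/(2K)$ of $\zeta$. □

**Theorem 9** *Fix $|VI|$ and $|VC|$. Let an instance of DEM and rationals $0<\delta<1/2$ and $0<\varepsilon<1$ be given. In time polynomial in the input size, $1/\delta$ and $\log(1/\varepsilon)$, one can either certify that DEM is infeasible, or find a rational $U$ and a point $(x,\{y^s\}_{s\in S})$ with algebraic coordinates such that:*

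1. *the point satisfies all bounds and all constraints $g^{s,r}\le0$ exactly;*
2. *$x$ is within $\delta$ of an integer vector;*
3. *$\bar f\le U\le\sum_{s\in S}f^s(x,y^s)+\varepsilon$.*

*If $|VI|=1$, one can take $\delta=0$ and omit $1/\delta$ from the running time.*

**Proof** Let $D^s$ be the set of real $x$ in the first-stage box for which scenario $s$ is feasible. For $x\in D^s$, let $V^s(x)$ be the maximum of $f^s(x,\cdot)$ over that scenario's feasible set. Put $D=\bigcap_sD^s$ and $V=\sum_sV^s$. Choose an integer $M\ge1$ that bounds every $|f^s|$ on the boxes, and let $q$ be the least positive integer with $|S|M2^{-q}\le\varepsilon/3$.

By Proposition 2, the graph of $V^s/M$ has a quantifier-free description by polynomially many polynomials $G(x,t)$, with degrees bounded by a constant $d$. For each $x\in D^s$, one of them vanishes at $t=V^s(x)/M$ without being identically zero in $t$. Otherwise, all signs would be locally constant in $t$, and the graph would contain a vertical segment.

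For each $G$, substitute the coefficients of $G(x,\cdot)$ into the members of $\mathcal R_{d,q}$, and multiply by $M$. This yields polynomially many rational functions $\rho^s_j(x)$. By Lemma 8, the sets

$$
D_j^s=\{x\in D^s:\rho_j^s(x)\text{ is defined and }|\rho_j^s(x)-V^s(x)|\le M2^{-q}\}
$$

cover $D^s$. Each has a quantifier-free description that can be computed in polynomial time.

As in [10], we now select one piece per scenario by means of sign vectors. List the realisable sign vectors of all polynomials in the descriptions of the sets $D_j^s$. There are polynomially many, since $x$ has fixed dimension. The set $\Sigma$ of points with a given sign vector is either disjoint from $D$, or contained in some $D^s_{j(s)}$ for every $s$. In the latter case, define $\tilde V=\sum_s\rho^s_{j(s)}$ on $\Sigma$. Over a common denominator, this sum has polynomial degree and polynomial encoding length.

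We have thus described, in polynomial time, the graph of a function $\tilde V$ on $D$ with $|\tilde V-V|\le\varepsilon/3$. Apply Corollary 6 to this graph with accuracy $\varepsilon/3$. If it excludes integer points, DEM is infeasible. Otherwise, it returns $x\in D$ within $\delta$ of an integer vector, and a number $\tilde U\le\tilde V(x)+\varepsilon/3$ that bounds $\tilde V$ at all integer points of $D$. Then $U=\tilde U+\varepsilon/3$ satisfies

$$
\bar f\le U\le V(x)+\varepsilon.
$$

Finally, Proposition 2 gives an optimal $y^s$ at $x$, separately for each scenario. □

Under a regularity assumption on the recourse, the tolerance can be removed from the output.

**Corollary 10** *Fix $|VI|$ and $|VC|$. Suppose that every real $x$ in the first-stage box is feasible for all scenarios, and that $V$ is Lipschitz on this box with a given constant $\kappa\ge1$. For $0<\varepsilon<1$, a feasible solution of DEM with value at least $\bar f-\varepsilon$ can be found in time polynomial in the input size and $\kappa/\varepsilon$.*

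**Proof** Apply Theorem 9 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2\kappa)$. The integer vector $z$ nearest to $x$ lies in the box, and $V(z)\ge V(x)-\kappa\delta\ge\bar f-\varepsilon$. Solve each scenario at $z$ by Proposition 2. □

The error here is absolute, while the bounds on $x$ enter the running time only through their encoding length.

Unless P = NP, the dependence on $1/\delta$ in Theorem 9 cannot be improved to a polynomial in $\log(1/\delta)$. Indeed, consider the single scenario

$$
y=x_1,\qquad y^2-bx_2=a,\qquad 1\le x_1,y\le c-1,\qquad 0\le x_2\le c^2.
$$

For $\delta<1/(2c+b)$, rounding any solution with tolerance $\delta$ solves the congruence in the proof of Theorem 3.

## 6 Conclusions

We have classified the complexity of DEM, its RNMDT relaxation and the *p*-LDP for scenario blocks of fixed dimension. The cell indices introduced by RNMDT can encode quadratic congruences, even when the original problem is convex and has three continuous variables. With a tolerance on these indices and on the first-stage variables, the *p*-LDP over a box of multipliers becomes tractable, while the undecomposed relaxation does not. This is a worst-case counterpart to the advantage of decomposition observed in [1]. If the products are kept exact, the same tolerance makes DEM itself tractable, despite the duality gap of its Lagrangian relaxation.

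These results have two limitations. The hardness proofs let $|p|$ grow with the input, so they do not address a fixed coarse precision. The algorithms rely on repeated quantifier elimination, so their exponents grow very quickly with the block dimension, and we have not implemented them. It would be useful to determine the best exponent of $1/\delta$, and to find out whether the projections in Algorithm 1 can be used within spatial branch-and-bound methods.
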